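\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}

\title{The Exact Minimax Error of Decoding from Binary Measurements with Noise and Sign Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $s$-sparse signal in $\R^n$ is observed through the signs of $m$ Gaussian measurements with unknown covariance. Gaussian noise is added before quantization, and signs are flipped at random afterwards. Ding, Huang, Jiao, Lu and Yang showed that cardinality constrained least squares recovers the signal, up to scale, with error $\mathcal{O}(\sqrt{s\log n/m})$. Faster rates are known at low noise, up to constant and logarithmic factors. We determine the minimax error together with its leading constant. When $s$ and $n/s$ tend to infinity and $\log m=o(s\log(n/s))$, it is asymptotic to the solution $r$ of
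$m\,\I(r)=s\log(n/s)$,
where $\I$ is an explicit one-dimensional integral. This holds uniformly in the noise level and the flip probability. Without noise or flips, and for $m\gg s\log(n/s)$, the error is asymptotic to $1.38\ldots\times s\log(n/s)/m$. The upper bound is a finite-sample oracle inequality, valid for every covariance matrix and every signal, sparse or not. It is attained by a decoder that knows none of the model parameters. Like exact cardinality constrained least squares, this decoder searches over all supports.
\end{abstract}

\section{Introduction}
Compressive sensing recovers a sparse vector from a number of linear measurements far below its dimension. In 1-bit compressed sensing (1-bit CS) \cite{BB}, only the sign of each measurement is stored. The scale of the signal is then lost, and the task is to find its direction from bits that may be wrong. A decoder for this task is usually called minimax optimal when its error has the right order. In this paper we ask for the value of the minimax error, and for a decoder that attains it.

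\subsection{Notation and 1-bit CS model}
We write $[n]=\{1,\dots,n\}$, $\|x\|_0$ for the number of nonzero entries of $x$, and $\R^S$ for the space of vectors supported in $S\subseteq[n]$. A positive definite matrix $\Sigma$ defines the norm $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$, and $\gamma_{\min}(\Sigma)$ is its smallest eigenvalue. The variable $Z$ is standard normal, with distribution function $\Phi$. Logarithms are natural, $H$ and $I$ denote entropy and mutual information, and $h(u)=-u\log u-(1-u)\log(1-u)$. The letter $C$ denotes absolute constants, and $C_\delta$ denotes constants depending only on $\delta$; both may change from line to line. The symbol $\asymp$ means equality up to absolute positive factors.

We use the model of \cite{Ding},
\begin{equation}\label{model}
y=\eta\odot\sign(\Psi x^*+\epsilon),\qquad \|x^*\|_\Sigma=1,
\end{equation}
where $\odot$ is the entrywise product. The $m\ge2$ rows $\psi_i$ of $\Psi$ are i.i.d.\ $\mathcal N(0,\Sigma)$, and $\epsilon\sim\mathcal N(0,\sigma^2\mathbf I_m)$ with $\sigma\ge0$. The signs $\eta_i$ are i.i.d.\ with $\mathbb P[\eta_i=1]=p\ne1/2$. The three objects $\Psi,\epsilon,\eta$ are independent. We put $b=2p-1$ and write $(\psi,Y)$ for a generic measurement.

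A decoder is a possibly randomized function of $(\Psi,y)$. As $x^*$ is sought up to a scalar, we define the error of a vector $x$ and of a subspace $V$ by
\[
\err(x)=\min_{a\in\R}\|ax-x^*\|_\Sigma,\qquad \err(V)=\min_{v\in V}\|v-x^*\|_\Sigma .
\]
Both lie in $[0,1]$. For $\Sigma=\mathbf I_n$, $\err(x)$ is the sine of the angle between $x$ and $x^*$. Throughout,
\[
k=s\log(n/s).
\]

\subsection{Previous work}
Convex programs and regularized least squares for noisy binary measurements were analyzed in \cite{PV13,PV16,HJLZ}. Ding et al.\ \cite[Theorem 2.1]{Ding} studied a minimizer $x_{\ell_0}$ of $\|y-\Psi x\|_2$ subject to $\|x\|_0\le s$. For $s$-sparse $x^*$ and $n>m\ge Cs\log(en/s)$, their bound is
\begin{equation}\label{old}
\|x_{\ell_0}/c-x^*\|_2\le\frac{C(1+\sigma+\|x^*\|_1)}{\gamma_{\min}(\Sigma)\,|b|}\sqrt{\frac{s\log n}{m}},\qquad c=b\sqrt{\frac{2}{\pi(1+\sigma^2)}},
\end{equation}
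with probability $1-\mathcal O(n^{-2})$.

The order $m^{-1/2}$ can be improved when the noise is small. For $\Sigma=\mathbf I_n$, $\sigma=0$ and $p=1$, the optimal error is $s/m$ up to logarithms \cite{JLBB}, and binary iterative hard thresholding attains it \cite{MM24,CY}; see \cite{CM} for signals that are not exactly sparse. Matsumoto and Mazumdar \cite{MM25} treated every $\sigma$, still with $\Sigma=\mathbf I_n$ and $p=1$. They showed that $s(r+\sigma)(1+\sigma)/r^2$ measurements, up to logarithms, suffice for error $r$. Related rates without sparsity appear in \cite{HM,KvdG}. These results do not identify the leading constant.

Exact constants are known for neighboring problems. In sparse linear regression with isotropic Gaussian design and $k=o(m)$, the minimax squared error is asymptotic to $2\sigma^2k/m$ \cite{SC,GGWM}. For binary measurements with isotropic design, Bayes errors under given priors were computed in \cite{OH,BKMMZ} and, at sublinear sparsity, by Luneau, Barbier and Macris \cite{LBM}. Thresholds for support recovery were obtained by Scarlett and Cevher \cite{ScCe}. The last two papers are the closest to ours, and conditional entropies of the kind used below occur in both. They do not give a guarantee on the estimation error for every sparse signal and an unknown covariance. To our knowledge, the exact minimax error in \eqref{model} has not been determined before, even for $\Sigma=\mathbf I_n$, $\sigma=0$ and $p=1$.

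\subsection{Contributions}
Let $g_b(u)=\frac12+b\,(\Phi(u)-\frac12)$ and define, for $0\le r\le1$,
\begin{equation}\label{defI}
\I(r)=\E\,h\bigg(g_b\bigg(\sqrt{\frac{1-r^2}{r^2+\sigma^2}}\;Z\bigg)\bigg)-\E\,h\big(g_b(Z/\sigma)\big),
\end{equation}
where $Z/0$ is read as $\pm\infty$ according to the sign of $Z$.

(1) We construct a decoder $\hat x$ that uses no knowledge of $s,\Sigma,\sigma,p$. For every $s$-sparse signal and every $\Sigma$, it satisfies $m\,\I(\err(\hat x))\le(1+\delta)\log\binom ns$ up to lower order terms (Theorem \ref{upper}). For a general signal, the best sparse approximation enters with the same factor $1+\delta$.

(2) We prove a matching converse, which holds even if $\Sigma=\mathbf I_n$ and all the parameters are known (Theorem \ref{lower}).
\begin{quote}
\emph{The number of binary measurements that is necessary and sufficient to decode an arbitrary $s$-sparse signal with error $r$ is asymptotic to $s\log(n/s)/\I(r)$. Not knowing the covariance, the noise level, the flip probability or the sparsity costs nothing to first order.}
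\end{quote}

The main step is Proposition \ref{span}. It shows that if a mixture of candidate models predicts a new bit with excess logarithmic loss about $\kappa$, then a few directions drawn from the mixture span a space $V$ with $\I(\err(V))$ at most about $\kappa$. No constant factor is lost, and $\Sigma$ is not needed.

Section 2 states the results, Section 3 builds the decoder, and Section 4 concludes. All proofs are in the Appendix.

\section{Decoding with the exact minimax error}
We first explain the meaning of $\I$. Let $V$ be a subspace with $\err(V)=r$, and let $\F_V$ be the $\sigma$-field generated by $\{\psi^\top v:v\in V\}$. Write $x^*=x_V+w$, where $x_V$ is the $\Sigma$-orthogonal projection of $x^*$ onto $V$. Then $\psi^\top w\sim\mathcal N(0,r^2)$ is independent of $\F_V$ and acts as additional noise. Hence, for $z=\pm1$,
\begin{equation}\label{PV}
P_V(z|\psi):=\mathbb P[Y=z\mid\F_V]=g_b(zU),\qquad U=\frac{\psi^\top x_V}{\tau},\quad \tau=\sqrt{r^2+\sigma^2},
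\end{equation}
and therefore
\begin{equation}\label{gap}
\I(\err(V))=H(Y\mid\F_V)-H(Y\mid\psi)\le\log2 .
\end{equation}
Thus $\I(r)$ is the information about one bit that is lost by using a direction with error $r$.

\begin{lemma}\label{shape}
Let $J=(g_b')^2/(g_b(1-g_b))$. The function $\I$ is continuous and strictly increasing, with $\I(0)=0$. For $0<r\le1$,
\begin{equation}\label{order}
\I'(r)=\frac{r}{\tau^2}\,\E J(U),\qquad \I(r)\asymp r\,\I'(r)\asymp\frac{b^2r^2}{\tau\sqrt{1+\sigma^2}} .
\end{equation}
In particular, $\I(r)\le Cr$ and $\I(\alpha r)\le C\alpha\,\I(r)$ for $0\le\alpha\le1$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:pre}.
\end{proof}

\begin{theorem}\label{upper}
Let $\delta\in(0,1)$ and $t\ge1$, and let $\hat x$ be the output of Algorithm \ref{alg}, whose only inputs are $\Psi,y,\delta,t$. Consider model \eqref{model} with any $\Sigma,\sigma,p,x^*$. For $s\in[n]$ put $r_s=\min_{\|x\|_0\le s}\|x-x^*\|_\Sigma$. Then, with probability at least $1-e^{-t}$,
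\begin{equation}\label{main}
\I(\err(\hat x))\le(1+\delta)\Big[\I(r_s)+\frac1m\log\binom ns\Big]+C_\delta\,\frac{s+\log m+t}{m}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{theorem}\label{lower}
Let $\delta\in(0,1)$, $s\ge C_\delta$, $n\ge C_\delta s$ and $\Sigma=\mathbf I_n$. For all $m,\sigma,p$ and every decoder $\hat x$, which may depend on all these parameters, there is an $s$-sparse unit vector $x^*$ such that, with probability at least $1-\delta$,
\[
\I(\err(\hat x))\ge(1-\delta)\min\{k/m,\ \I(1)\}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{corollary}\label{exact}
Let $s\to\infty$, $n/s\to\infty$ and $\log m=o(k)$, while $\sigma$ and $p$ vary arbitrarily. Define $r^*$ by $\I(r^*)=\min\{k/m,\I(1)\}$. Then
\[
\inf_{\hat x}\ \sup_{\Sigma}\ \sup_{\|x^*\|_0\le s,\ \|x^*\|_\Sigma=1}\E\,\err(\hat x)=(1+o(1))\,r^*.
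\]
The same holds with $\Sigma$ fixed at $\mathbf I_n$. Algorithm \ref{alg} attains this value with $t=1+2\log m$ and $\delta\to0$ slowly enough.
\end{corollary}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

The condition $\log m=o(k)$ follows from the other two when $m$ is at most polynomial in $n$. This includes the regime $m<n$ of \cite{Ding}.

\begin{remark}
For fixed $\sigma$ and $p$, \eqref{defI} and \eqref{order} give the following explicit forms.
\begin{enumerate}
\item If $\sigma>0$ and $m/k\to\infty$, then
\[
r^*\sim\sigma\sqrt{\frac{2}{\E J(Z/\sigma)}\cdot\frac{s\log(n/s)}{m}} .
\]
\item If $\sigma=0$ and $m/k\to\infty$, then
\[
r^*\sim\frac{\sqrt{2\pi}}{\int_{\R}[h(g_b(u))-h(p)]\,du}\cdot\frac{s\log(n/s)}{m}.
\]
For $p=1$ the constant is approximately $1.388$. This is $\pi$ times the constant $0.442$ known from the Bayes error of the dense perceptron \cite{OH}.
\item We have $r^*<1$ exactly when $m>k/\I(1)$. For $\sigma=0$, nontrivial decoding therefore starts at $m=s\log(n/s)/(\log2-h(p))$.
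\end{enumerate}
Since $\sigma$ may depend on $m$, Corollary \ref{exact} also covers the whole transition between the first two cases.
\end{remark}

\begin{remark}
To compare with \eqref{old}, let $x^*$ be $s$-sparse, $m<n$, $t=2\log n$ and $\delta=1/2$, and put $k'=s\log(en/s)$. By \eqref{order} and \eqref{main}, with probability at least $1-n^{-2}$,
\[
\err(\hat x)\le C\min\bigg\{\frac{1+\sigma}{|b|}\sqrt{\frac{k'}{m}},\ \ \sqrt{\frac{\sigma(1+\sigma)k'}{b^2m}}+\frac{(1+\sigma)k'}{b^2m}\bigg\}.
\]
The Euclidean distance from $x^*$ to the line through $\hat x$ is at most $\gamma_{\min}(\Sigma)^{-1/2}\err(\hat x)$. So the first term gives the rate of \eqref{old} for the direction, without the factor $\|x^*\|_1$. The second gives the rate of \cite{MM25} without its additional logarithms, for every $\Sigma$ and $p$. The algorithm of \cite{MM25} runs in polynomial time, however, and ours does not.
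\end{remark}

\section{Sampling and refitting algorithm}
The decoder fits one direction on each support, weights these directions by likelihood, draws a few of them, and fits again in their span. We describe the ingredients in turn.

\subsection{Predictors and fitting on a subspace}
A \emph{predictor} is a conditional distribution $q(z|\psi)$ on $z\in\{\pm1\}$. The true one is $P(z|\psi)=g_b(z\,\psi^\top x^*/\sigma)$. A predictor has \emph{index} $v$ if it depends on $\psi$ only through $\psi^\top v$; we regard $v$ as a label attached to it. The \emph{grid predictors} with index $v$ are
\begin{equation}\label{grid}
q(z|\psi)=g_{b'}(z\,a\,\psi^\top v),\qquad ma\in\{0,1,\dots,m^3\},\quad mb'\in\{-(m-1),\dots,m-1\}.
\end{equation}
There are at most $4m^4$ of them, and each is bounded below by $1/(2m)$.

Given a subspace $V$ of dimension $d$ and $N\le m$ measurements, the routine $\mathrm{Fit}(V)$ works as follows. It uses a small absolute constant $\theta$, fixed in Appendix \ref{app:fit}.
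\begin{enumerate}
\item Let $|v|^2$ be the average of $(\psi_i^\top v)^2$ over the first $\lfloor N/2\rfloor$ rows. Return $0$ if $N<8$, if $d=0$, or if $|\cdot|$ is not a norm on $V$. Otherwise choose $v_0\in V$ with $|v_0|=1$.
\item For $j=1,\dots,R=\lfloor\log_2(N/4)\rfloor$, do the following. For each radius $\zeta=2^{1-i}$, $0\le i\le\lceil\log_2m\rceil$, take a $\theta\zeta$-net of $\{v\in V:|v|=1,\ |v-v_{j-1}|\le\zeta\}$ consisting of at most $(3/\theta)^d$ points of this set. Among the grid predictors whose index lies in one of the nets, maximize the likelihood of $2^j$ unused measurements. Let $v_j$ be the index of a maximizer.
\item Return $v_R$.
\end{enumerate}
Local nets serve here to remove a logarithm, as in the method of Le Cam and Birg\'e \cite{Birge}.

\begin{proposition}\label{fit}
Let $V$ be a fixed subspace of dimension $d\ge1$, let $t\ge1$, and suppose $N\ge C(d+\log m+t)$. With probability at least $1-e^{-t}$, the vector $v=\mathrm{Fit}(V)$ satisfies $1/2\le\|v\|_\Sigma\le2$ and
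\[
\I(\err(v))\le\I(\err(V))+C\,\frac{d+\log m+t}{N}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:fit}.
\end{proof}

\subsection{From a mixture of predictors to a subspace}
For functions of $(z,\psi)$ put $\langle f_1,f_2\rangle=\E\sum_{z=\pm1}f_1(z,\psi)f_2(z,\psi)$, and let $\|\cdot\|$ be the associated norm. In expectations with no sum over $z$, such functions are evaluated at $(Y,\psi)$. For $0<\lambda<1$ let
\[
D_\lambda(q)=\frac{1-\E(q/P)^\lambda}{\lambda}=\frac1\lambda\,\E\Big[1-\sum_zP^{1-\lambda}q^\lambda\Big].
\]
This divergence is nonnegative and convex in $q$. For small $\lambda$ it plays the role of the excess logarithmic loss. For a distribution $\mu$ on predictors, write $q_\mu=\E_{q\sim\mu}\,q$.

\begin{proposition}\label{span}
For each $\nu\in(0,1/4)$ there is $\lambda=\lambda(\nu)\in(0,1/3]$ with the following property. Let $A\ge1$, $t\ge1$ and $\kappa\ge1/m$. Let $\mu$ be a distribution on finitely many predictors, each with an index, such that
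\begin{equation}\label{hyp}
D_\lambda(q_\mu)\le\kappa,\qquad \E_{q\sim\mu}\|q-P\|^2\le A\kappa .
\end{equation}
Let $V$ be spanned by the indices of $T\ge C_\nu A(\log m+t)$ independent draws from $\mu$. Then, with probability at least $1-e^{-t}$,
\[
\I(\err(V))\le\kappa/(1-2\nu).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:span}.
\end{proof}

The constant $A$, which measures the quality of individual draws, affects only the number of draws. The final accuracy depends on the mixture alone.

\subsection{The decoder}
Algorithm \ref{alg} spends almost all the measurements on finding a mixture that satisfies \eqref{hyp} with the right $\kappa$. Its constant $C_\nu$ is the one in Proposition \ref{span}.

\begin{algorithm}[ht]
\caption{Sampling and Refitting Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE Input $\Psi,y,\delta,t$. Set $\nu=\delta/20$, $\beta=1-\nu$, $N=\lfloor\nu m\rfloor$, $M=m-2N$ and $T=\lceil 8\nu^{-2}C_\nu(\log m+t+2)\rceil$. Split the measurements into three blocks of sizes $N,M,N$.
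\STATE On the first block compute $v_S=\mathrm{Fit}(\R^S)$ for every nonempty $S\subseteq[n]$. Give each grid predictor $q$ with index $v_S$ the weight $\pi(q)=\big[4m^4\,2^{|S|}\binom n{|S|}\big]^{-1}$.
\STATE Number the measurements of the second block $1,\dots,M$, and form the probability distributions
\[
\mu_i(q)\propto\pi(q)\prod_{j\le i}q(y_j|\psi_j)^\beta,\qquad \mu=\frac1{M-N}\sum_{i=N}^{M-1}\mu_i .
\]
\STATE Draw $T$ predictors independently from $\mu$, and let $V$ be the span of their indices.
\STATE Output $\hat x=\mathrm{Fit}(V)$, computed on the third block.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Step 3 combines the progressive mixture used by Yang and Barron \cite{YB} with the tempered posterior analyzed by Zhang \cite{Zhang}, and its analysis follows theirs. Reducing a general predictor to a search in a low-dimensional space is an idea used by Diakonikolas et al.\ \cite{DKKTZ}. They take the influential directions of a polynomial under a known Gaussian law. Here the space is spanned by random draws, which is why $\Sigma$ can be unknown and arbitrarily ill conditioned. The output need not be $s$-sparse.
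\end{remark}

\section{Conclusions}
For binary Gaussian measurements with noise and sign flips, the minimax error over sparse signals is given to first order by the single equation $m\,\I(r)=s\log(n/s)$. One decoder attains it without knowing the model parameters, and the identity is a least favorable covariance. As in \cite{Ding}, the guarantee concerns a signal fixed before the measurements are drawn. We do not know how closely a polynomial time decoder can approach this error over the whole range of parameters.

\appendix

\section{Preliminaries}\label{app:pre}
We use three classical facts.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale with initial value at most $1$ stays below $e^t$ at all times with probability at least $1-e^{-t}$.
\item \emph{Gebelein's inequality} \cite{Geb}. If $Z,Z'$ are jointly Gaussian with correlation $\rho$, then $|\mathrm{Cov}(F(Z),G(Z'))|\le|\rho|\,(\mathrm{Var}F(Z)\,\mathrm{Var}\,G(Z'))^{1/2}$ for all square integrable $F,G$.
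\item With probability at least $1-2e^{-u^2/2}$, all singular values of an $N\times d$ standard Gaussian matrix are within $\sqrt d+u$ of $\sqrt N$ \cite[Corollary 5.35]{Ver}.
\end{itemize}

For $u,v\ge0$ and $\lambda\le1/2$, the weighted AM--GM inequality gives $u^{1-\lambda}v^\lambda\le(1-2\lambda)u+2\lambda\sqrt{uv}$. By symmetry, for all $\lambda\in(0,1)$,
\[
(1-\lambda)u+\lambda v-u^{1-\lambda}v^\lambda\ge\min\{\lambda,1-\lambda\}(\sqrt u-\sqrt v)^2 .
\]
Since $|u-v|\le2|\sqrt u-\sqrt v|$ on $[0,1]$, every predictor satisfies
\begin{equation}\label{hell}
\lambda D_\lambda(q)\ge\tfrac14\min\{\lambda,1-\lambda\}\,\|q-P\|^2 .
\end{equation}

Given a subspace $V$, we keep the notation $r,\tau,U,w,P_V$ of \eqref{PV} and put $\ell=P/P_V$, with $\ell=1$ if $r=0$. By \eqref{gap}, $\E\log\ell=\I(r)$. The usual Gaussian tail estimate gives
\begin{equation}\label{tail}
g_b(\pm u)\ge\Phi(-|u|)\ge e^{-3u^2/4}/C,\qquad g_b'(u)^2=b^2e^{-u^2}/(2\pi).
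\end{equation}
For $r>0$ and $1/16\le\alpha\le1$ we also have
\begin{equation}\label{gauss}
\E e^{-\alpha U^2}=\big(1+2\alpha(1-r^2)/\tau^2\big)^{-1/2}\asymp\tau/\sqrt{1+\sigma^2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{shape}]
Realize $(\psi^\top x_V,\psi^\top x^*)$ as $(W_{1-r^2},W_1)$ for a Brownian motion $W$. Put $s_u=1+\sigma^2-u$ and $X_u=W_u/\sqrt{s_u}$, so that $X_{1-r^2}=U$. Then $g_b(X_u)=\mathbb P[Y=1\mid W_u]$ is a bounded martingale whose quadratic variation has density $g_b'(X_u)^2/s_u$. Since $h''(x)=-1/(x(1-x))$, It\^o's formula gives
\[
\I(r)=\E h(g_b(X_{1-r^2}))-\E h(g_b(X_1))=\frac12\int_{1-r^2}^1\frac{\E J(X_u)}{s_u}\,du .
\]
When $\sigma=0$, we apply the formula up to a time $u<1$ and let $u\uparrow1$ by bounded convergence. This proves continuity, strict monotonicity and the expression for $\I'$.

By \eqref{tail}, $b^2e^{-u^2}/C\le J(u)\le Cb^2e^{-u^2/4}$. Hence \eqref{gauss} gives $\I'(r)\asymp b^2r/(\tau\sqrt{1+\sigma^2})$. The integral of $r/\tau$ from $0$ is $\tau-\sigma\asymp r^2/\tau$, which proves \eqref{order}. The last two assertions follow from \eqref{order}.
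\end{proof}

\begin{lemma}\label{mom}
Let $r>0$ and $\omega(x)=e^x-1-x$. For $K>0$ and $|\lambda|\le1/2$,
\begin{equation}\label{momeq}
\E\big[\mathbf 1_{\{|U|>K\}}\log\ell\big]\le Ce^{-K^2/16}\,\I(r),\qquad \E\,\omega(\lambda\log\ell)\le C\lambda^2\,\I(r).
\end{equation}
Consequently, for all $r\ge0$ and $|\lambda|\le 1/2$,
\begin{equation}\label{mgf}
\E\,\ell^\lambda\le\exp\big((\lambda+C\lambda^2)\,\I(r)\big).
\end{equation}
\end{lemma}
\begin{proof}
With the notation of the preceding proof, It\^o's formula and \eqref{tail} give, for $z=\pm1$,
\begin{align*}
\E[g_b(zX_1)^{3/2}\mid U]-g_b(zU)^{3/2}
&=\frac38\int_{1-r^2}^1\E\Big[\frac{g_b'(X_u)^2}{g_b(zX_u)^{1/2}}\,\Big|\,U\Big]\frac{du}{s_u}\\
&\le Cb^2\int_{1-r^2}^1\E[e^{-X_u^2/2}\mid U]\,\frac{du}{s_u}.
\end{align*}
A Gaussian convolution shows that $\E[e^{-X_u^2/2}\mid U]=\sqrt{s_u}\,e^{-U^2/2}/\tau$. Also $\int_{1-r^2}^1s_u^{-1/2}du=2(\tau-\sigma)\le2r^2/\tau$. Multiplying by $g_b(zU)^{-1/2}\le Ce^{3U^2/8}$ and summing over $z$, we obtain
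\begin{equation}\label{cond}
\E[\ell^{1/2}\mid U]-1\le Cb^2(r/\tau)^2e^{-U^2/8}.
\end{equation}
The first bound in \eqref{momeq} follows from $\log\ell\le2(\ell^{1/2}-1)$, \eqref{cond}, \eqref{gauss} and \eqref{order}.

In the same way $\E\ell^{1/2}-1\le C\I(r)$. Moreover $\E\ell^{-1/2}=\E\sum_z\sqrt{PP_V}\le1$. Hence $\E\,\omega(\pm\frac12\log\ell)\le C\I(r)$. The power series of $\omega$ gives
\[
\omega(\lambda x)\le4\lambda^2\omega(|x|/2)\le4\lambda^2\big(\omega(x/2)+\omega(-x/2)\big),
\]
which proves the second bound. Finally, $\E\ell^\lambda=1+\lambda\I(r)+\E\,\omega(\lambda\log\ell)$.
\end{proof}

\begin{lemma}\label{test}
For each $\nu\in(0,1)$ there are $K>0$ and $\lambda\in(0,1/3]$, depending only on $\nu$, such that the following holds. If $r>0$ and $f=(\ell-1)\mathbf 1_{\{|U|\le K\}}$, then $\E[f(z,\psi)\mid\F_V]=0$ for $z=\pm1$, and every predictor $q$ satisfies
\begin{equation}\label{dual}
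D_\lambda(q)\ge(1-\nu)\,\I(r)-\langle q,f\rangle .
\end{equation}
Moreover $\|f\|\le\sqrt{\I(r)}/\Phi(-K)$, and for all $r\ge0$,
\begin{equation}\label{l2}
\I(r)/C\le\|P-P_V\|^2\le\I(r).
\end{equation}
\end{lemma}
\begin{proof}
The conditional mean of $f$ vanishes because $P_V=\E[P\mid\F_V]$ and $U$ is $\F_V$-measurable. The upper bound in \eqref{l2} is Pinsker's inequality. By \eqref{tail}, $\|f\|\le\|P-P_V\|/\Phi(-K)$ for every $K$, which gives the bound on $\|f\|$. For a large absolute $K$, Lemma \ref{mom} and $\log\ell\le\ell-1$ give
\[
\I(r)/2\le\langle P,f\rangle=\langle P-P_V,f\rangle\le\|P-P_V\|^2/\Phi(-K).
\]
This is the lower bound in \eqref{l2}.

To prove \eqref{dual}, let $\alpha=\lambda/(1-\lambda)\le1/2$. By AM--GM, $P^{1-\lambda}q^\lambda\le(1-\lambda)P\ell^{-\alpha}+\lambda q\ell$, where $P\ell^{-\alpha}=0$ if $P=0$. Since $1/\lambda=1+1/\alpha$, for each $\psi$ we get
\[
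\frac1\lambda\Big(1-\sum_zP^{1-\lambda}q^\lambda\Big)\ge\sum_zP\,\frac{1-\ell^{-\alpha}}{\alpha}-\sum_zq\,(\ell-1).
\]
We use this when $|U|\le K$, and bound the left side below by $0$ otherwise. As $(1-\ell^{-\alpha})/\alpha=\log\ell-\omega(-\alpha\log\ell)/\alpha$ and $\omega\ge0$, Lemma \ref{mom} yields
\[
D_\lambda(q)\ge\big(1-Ce^{-K^2/16}-C\alpha\big)\I(r)-\langle q,f\rangle .
\]
It remains to take $K$ large and $\lambda$ small.
\end{proof}

For a block of measurements, write $\Delta_i(q)=\sum_{j\le i}\log\frac{P(y_j|\psi_j)}{q(y_j|\psi_j)}$, with $\Delta_0(q)=0$.

\begin{lemma}\label{approx}
Fix $v$ with $1/2\le\|v\|_\Sigma\le2$. There is a grid predictor $q$ with index $v$ such that, for any $\nu\in(0,1]$, $t\ge1$ and $N\le m$, with probability at least $1-e^{-t}$,
\[
\max_{i\le N}\Delta_i(q)\le(1+\nu)N\,\I(\err(v))+Ct/\nu .
\]
\end{lemma}
\begin{proof}
Let $V$ be the line through $v$. By \eqref{PV}, $P_V(z|\psi)=g_{\pm b}(za_0\psi^\top v)$ for some $a_0\in[0,\infty]$. In \eqref{grid}, choose $b'$ within $1/m$ of $\pm b$. If $a_0\le m^2$, choose $a$ within $1/m$ of $a_0$; then $|\Phi(a_0u)-\Phi(au)|\le|u|/m$. Otherwise take $a=m^2$; then $|\Phi(a_0u)-\Phi(au)|\le\Phi(-m^2|u|)$. In both cases $\|P_V-q\|\le C/m$, since $\psi^\top v$ has bounded variance and bounded density. As $q\ge1/(2m)$ and $P_V/q$ is $\F_V$-measurable for each $z$,
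\[
\E\,\frac{P_V}{q}=1+\E\sum_z\frac{(P_V-q)^2}{q}\le1+\frac Cm .
\]
For $0<\lambda\le1/4$, Cauchy--Schwarz, Jensen's inequality and \eqref{mgf} give
\[
\E(P/q)^\lambda\le(\E\ell^{2\lambda})^{1/2}(\E[P_V/q])^{\lambda}\le\exp\big(\lambda(1+C\lambda)\I(r)+C\lambda/m\big).
\]
By Ville's inequality, $\max_{i\le N}\Delta_i(q)\le(1+C\lambda)N\I(r)+C+t/\lambda$ with probability at least $1-e^{-t}$. Take $\lambda$ to be a small absolute multiple of $\nu$.
\end{proof}

\section{Proof of Proposition \ref{fit}}\label{app:fit}
\begin{proof}
Let $L=d+\log m+t$ and $t'=t+\log(2R+1)\le CL$. We use $2R+1$ events, each failing with probability at most $e^{-t'}$. The first is that
\[
\tfrac12\|v\|_\Sigma\le|v|\le2\|v\|_\Sigma\quad\text{for all }v\in V,
\]
which follows from the singular value bound because $N\ge CL$. It gives the claim about the norm of the output.

Suppose first that $x^*\in V$. Condition on the data used before round $j$, and let $r=\err(v_{j-1})$. Some multiple of $v_{j-1}$ is within $2r$ of $x^*$ in the norm $|\cdot|$, and $|x^*|\ge1/2$. So one of $\pm x^*/|x^*|$ is within $\min\{8r,2\}$ of $v_{j-1}$. It lies in one of the covered sets, with radius $\zeta\le\max\{16r,2/m\}$. A nearest net point $v$ has $\err(v)\le4\theta\zeta$. For $\theta\le1/64$, Lemma \ref{shape} gives
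\[
\I(\err(v))\le C\theta\,\I(r)+C/m .
\]
Let $\mathcal Q_j$ be the set of predictors compared in round $j$, and let $\hat q$ be the maximizer. By Lemma \ref{approx}, except with probability $e^{-t'}$,
\[
\Delta_{2^j}(\hat q)\le2^{j+1}\I(\err(v))+Ct'.
\]
For fixed $q$ we have $\E e^{-\Delta_{2^j}(q)/2}\le\exp(-2^{j-1}D_{1/2}(q))$. By Markov's inequality and a union bound, except with probability $e^{-t'}$,
\[
2^jD_{1/2}(\hat q)\le\Delta_{2^j}(\hat q)+2\log|\mathcal Q_j|+2t'.
\]
The predictor $\hat q$ depends on $\psi$ only through $\psi^\top v_j$, and conditional expectation is an orthogonal projection. Thus \eqref{hell} and \eqref{l2} give $D_{1/2}(\hat q)\ge\I(\err(v_j))/C$. Combining these bounds,
\[
\I(\err(v_j))\le C\theta\,\I(\err(v_{j-1}))+C2^{-j}\big(d\log(3/\theta)+\log m+t'\big),
\]
where $C$ does not depend on $\theta$. Fix $\theta$ so that $C\theta\le1/4$. Then $u_j=2^j\I(\err(v_j))$ satisfies $u_j\le u_{j-1}/2+CL$ and $u_0\le\log2$. Hence $u_R\le CL$, and the claim follows from $2^R\ge N/8$.

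Now let $V$ be arbitrary and $r=\err(V)$. If $r=1$, the inequality is trivial. If $r<1$, the variables $(\psi^\top v)_{v\in V}$ and $Y$, which are all that the routine uses, follow model \eqref{model} on $V$. The target is $x_V/\sqrt{1-r^2}$ and the noise level is $\tau/\sqrt{1-r^2}$. By \eqref{gap}, the information lost by $v\in V$ in that model is
\[
H(Y\mid\psi^\top v)-H(Y\mid\F_V)=\I(\err(v))-\I(\err(V)).
\]
The first case bounds this quantity by $CL/N$ at $v=v_R$.
\end{proof}

\section{Proof of Proposition \ref{span}}\label{app:span}
\begin{proof}
Take $K$ and $\lambda$ from Lemma \ref{test}. Call a subspace $V$ \emph{bad} if $r=\err(V)$ satisfies $\I(r)>\kappa/(1-2\nu)$. We show that one draw reduces the error of a bad subspace by a fixed factor in mean square.

Let $V$ be bad and let $f$ be as in Lemma \ref{test}. By \eqref{dual} and \eqref{hyp},
\begin{equation}\label{corr}
\E_{q\sim\mu}\langle q,f\rangle\ge(1-\nu)\I(r)-\kappa\ge\nu\,\I(r).
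\end{equation}
Consider a predictor $q$ with index $v$, and let $v_\perp$ be the component of $v$ that is $\Sigma$-orthogonal to $V$. Let $\rho(q)$ be the correlation of $\psi^\top v_\perp$ and $\psi^\top w$, with $\rho(q)=0$ if $v_\perp=0$. Then
\begin{equation}\label{shrink}
\err(V+\R v)^2=(1-\rho(q)^2)\,r^2 .
\end{equation}

The pair $(\psi^\top v_\perp,\psi^\top w)$ is independent of $\F_V$. Given $\F_V$ and $z$, the predictor $q$ is a function of the first variable, and $f$ is a centered function of the second. The conditional variance of $q$ is at most $\E[(q-P_V)^2\mid\F_V]$. Gebelein's inequality, applied conditionally and followed by Cauchy--Schwarz, gives
\[
|\langle q,f\rangle|\le|\rho(q)|\,\|q-P_V\|\,\|f\| .
\]
By \eqref{hyp} and \eqref{l2},
\[
\big(\E_{q\sim\mu}\|q-P_V\|^2\big)^{1/2}\le\sqrt{A\kappa}+\sqrt{\I(r)}\le2\sqrt{A\,\I(r)} .
\]
Inserting these bounds and the bound on $\|f\|$ in \eqref{corr}, we find
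\[
\E_{q\sim\mu}\,\rho(q)^2\ge\alpha:=\frac{\nu^2\Phi(-K)^2}{4A}.
\]

Let $V_j$ be the span of the first $j$ indices, with $V_0=\{0\}$. If $V_{j+1}$ is bad, so is $V_j$. Therefore \eqref{shrink} gives, by induction,
\[
\E\big[\err(V_T)^2\,\mathbf 1_{\{V_T\text{ bad}\}}\big]\le(1-\alpha)^T .
\]
A bad subspace has error at least $1/(Cm)$, because $\I(r)\le Cr$ and $\kappa\ge1/m$. So $V_T$ is bad with probability at most $Cm^2e^{-\alpha T}\le e^{-t}$.
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{app:upper}
\begin{proof}
Let $L=s+\log m+t$. Since $\I\le\log2$, we may assume that $m/L$ exceeds any given constant depending on $\nu$. In particular $N\ge\nu m/2$, and Proposition \ref{fit} applies in every dimension up to $\max\{s,T\}$. We use six events, each failing with probability at most $e^{-t'}$, where $t'=t+2$.

\emph{Step 1: one good predictor.} Choose $S$ with $|S|=s$ and $\err(\R^S)=r_s$. By Proposition \ref{fit}, $1/2\le\|v_S\|_\Sigma\le2$ and $\I(\err(v_S))\le\I(r_s)+CL/N$. Condition on the first block, and let $q_0$ be the grid predictor with index $v_S$ given by Lemma \ref{approx}. On the second block put
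\[
Z_i=\sum_q\pi(q)e^{-\beta\Delta_i(q)} .
\]
Then $Z_0\le1$ and $\mu_i(q)=\pi(q)e^{-\beta\Delta_i(q)}/Z_i$. Keeping only the term $q_0$, we obtain on the event of Lemma \ref{approx} that, for all $i\le M$,
\begin{equation}\label{Gamma}
-\log Z_i\le\Gamma:=\log\binom ns+(1+\nu)\,m\,\I(r_s)+C_\nu L .
\end{equation}

\emph{Step 2: the mixture predicts well.} Let $\lambda=\lambda(\nu)$ be as in Proposition \ref{span}, and let $\xi_i=q_{\mu_i}(y_{i+1}|\psi_{i+1})/P(y_{i+1}|\psi_{i+1})$. By Jensen's inequality, $Z_{i+1}/Z_i\le\xi_i^\beta$. Hence $-\sum_{i<M}\log\xi_i\le\Gamma/\beta$. The conditional mean of $\xi_i^\lambda$ given the past is $1-\lambda D_\lambda(q_{\mu_i})$, so the products $\prod_{i<j}\xi_i^\lambda\exp(\lambda D_\lambda(q_{\mu_i}))$ form a supermartingale. By Ville's inequality,
\[
\sum_{i<M}D_\lambda(q_{\mu_i})\le\Gamma/\beta+t'/\lambda .
\]
Since $D_\lambda$ is nonnegative and convex,
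\[
D_\lambda(q_\mu)\le\kappa:=\frac{\Gamma/\beta+t'/\lambda}{M-N}.
\]
Note that $\kappa\ge(\Gamma+t')/m\ge1/m$.

\emph{Step 3: individual draws lose only a constant factor.} The process
\[
\sum_q\pi(q)\exp\big(-\beta\Delta_i(q)+\beta iD_\beta(q)\big)=Z_i\,\E_{q\sim\mu_i}e^{\beta iD_\beta(q)}
\]
is also a nonnegative supermartingale, with initial value at most $1$. Ville's inequality, Jensen's inequality and \eqref{Gamma} give $\beta i\,\E_{q\sim\mu_i}D_\beta(q)\le\Gamma+t'$ for all $i\le M$. Only times $i\ge N$ enter $\mu$, so \eqref{hell} yields
\[
\E_{q\sim\mu}\|q-P\|^2\le\frac{4(\Gamma+t')}{\nu N}\le\frac{8\kappa}{\nu^2}.
\]

\emph{Step 4: sampling and refitting.} We have verified \eqref{hyp} with $A=8/\nu^2$. Proposition \ref{span} gives $\I(\err(V))\le\kappa/(1-2\nu)$. The third block is independent of $V$, and $\dim V\le T\le C_\nu L$. Proposition \ref{fit} therefore gives $\I(\err(\hat x))\le\I(\err(V))+C_\nu L/m$, which is also trivially true if $V=\{0\}$. As $M-N\ge(1-3\nu)m$,
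\[
\I(\err(\hat x))\le\frac{1+\nu}{(1-\nu)(1-2\nu)(1-3\nu)}\Big[\I(r_s)+\frac1m\log\binom ns\Big]+\frac{C_\nu L}{m}.
\]
For $\nu=\delta/20$ the leading factor is at most $1+\delta$. The total failure probability is at most $6e^{-t-2}\le e^{-t}$.
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{app:lower}
The prior below has one nonzero entry in each of $s-1$ groups of coordinates. Its magnitudes make all groups equally informative, as in the power allocation of sparse superposition codes \cite{JB}. We then compare the mutual information at two nearby sample sizes, in the spirit of \cite{RXZ}.

\begin{proof}
Let $\nu=\delta/5$. If $m<\lfloor k/\I(1)\rfloor$, increase $m$ to this value. This can only help the decoder, and it leaves $\min\{k/m,\I(1)\}$ unchanged. We may thus assume $m\ge\lfloor k/\I(1)\rfloor\ge1/\nu$. Put
\[
m'=\lceil(1+\nu)m\rceil\le(1+2\nu)m,\qquad I_0=(1-\nu)k/m'<\I(1).
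\]

\emph{Step 1: the prior.} Let $l=s-1$ and $B=\lfloor n/s\rfloor$. For $C_\delta$ large, $l\log B\ge(1-\nu)k=m'I_0$. Take $l$ disjoint groups of $B$ coordinates in $\{2,\dots,n\}$. Let $A=(A_1,\dots,A_l)$ have independent entries, with $A_j$ uniform on group $j$. Define $1>\varrho_0>\dots>\varrho_l=0$ by $\I(\varrho_j)=(1-j/l)I_0$. With $e_i$ the standard basis vectors, set
\[
x^{(j)}=\sqrt{1-\varrho_0^2}\;e_1+\sum_{i=1}^j\sqrt{\varrho_{i-1}^2-\varrho_i^2}\;e_{A_i},\qquad x^*=x^{(l)} .
\]
Then $x^*$ is an $s$-sparse unit vector and $\err(x^{(j)})=\varrho_j$. We bound the success probability averaged over $A$, so the decoder may be taken deterministic. Let $\mathcal Y_i$ denote the first $i$ measurements, including their rows.

\emph{Step 2: a lower bound on the information.} We claim that
\begin{equation}\label{infolow}
I(A;\mathcal Y_{m'})\ge(1-2\nu^3)\,m'I_0 .
\end{equation}
Fix $j$ and condition on $A_{<j}=(A_1,\dots,A_{j-1})$. Discard all data except the $m'$ bits, the vector $\Psi x^{(j-1)}$ and the columns in group $j$. The later groups then act as independent Gaussian noise of variance $\varrho_j^2$. After normalization, this is model \eqref{model} with target proportional to $x^{(j)}$. Let $\ell$ be the likelihood ratio of Appendix \ref{app:pre} in this model, for the line through $x^{(j-1)}$. By \eqref{gap},
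\[
\E\log\ell=\I(\varrho_{j-1})-\I(\varrho_j)=I_0/l .
\]

For $a$ in group $j$, let $L_a$ be the product of the $m'$ values of this ratio, computed as if $A_j=a$. The posterior of $A_j$ given the retained data is proportional to $L_a$. For $a\ne A_j$, column $a$ is independent of the bits, of $\Psi x^{(j-1)}$ and of column $A_j$. So $L_a$ has conditional mean $1$ given these. Jensen's inequality gives, for $0<\lambda\le1/2$,
\begin{align*}
I(A_j;\mathcal Y_{m'}\mid A_{<j})&\ge\E\log\frac{L_{A_j}}{B^{-1}\sum_aL_a}\ge-\E\log\Big(\frac1B+\frac1{L_{A_j}}\Big)\\
&\ge-\frac1\lambda\log\big(B^{-\lambda}+\E L_{A_j}^{-\lambda}\big)\ge(1-C\lambda)\frac{m'I_0}{l}-\frac{\log2}{\lambda}.
\end{align*}
The third inequality also uses $(u+v)^\lambda\le u^\lambda+v^\lambda$. The fourth uses \eqref{mgf} with exponent $-\lambda$, and $\log B\ge m'I_0/l$. Choose $\lambda$ so that $C\lambda=\nu^3$. Since $m'I_0/l\ge(1-\nu)\log(n/s)$, the last term is at most $\nu^3m'I_0/l$ for $C_\delta$ large. Summing over $j$ proves \eqref{infolow}.

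\emph{Step 3: a good decoder makes later bits less informative.} Define $\bar r\in(0,1)$ by $\I(\bar r)=(1-\nu)I_0$, and let $\pi_0=\mathbb P[\err(\hat x)\le\bar r]$, where $\hat x$ is computed from $\mathcal Y_m$. Let $\Theta=\sign(\hat x^\top x^*)$ if $\err(\hat x)\le\bar r$, and $\Theta=0$ otherwise. Write $a(r)=\sqrt{(1-r^2)/(r^2+\sigma^2)}$.

The predictor $q_0(z|\psi)=g_b(z\,a(\varrho_0)\,\psi^\top e_1)$ satisfies $\E\log(P/q_0)=I_0$ for every value of $A$. If $\Theta\ne0$, put $u=\Theta\hat x/\|\hat x\|_2$ and
\[
q_\Theta(z|\psi)=g_b(z\,a(\bar r)\,\psi^\top u).
\]
Given $A$ and $\mathcal Y_m$, the law of a new bit conditional on $\psi^\top u$ has this same form, with $a(\err(\hat x))\ge a(\bar r)$ in place of $a(\bar r)$. It therefore puts at least as much mass as $q_\Theta$ on the value that $q_\Theta$ favors. Thus $-\E\log q_\Theta\le\E h(g_b(a(\bar r)Z))$, that is,
\[
\E\log(P/q_\Theta)\le\I(\bar r)=(1-\nu)I_0 .
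\]

Mutual information is at most the average relative entropy to any reference law that does not depend on $A$, and the same holds conditionally. Use $q_0$ as the reference for the first $m$ bits. For the remaining bits, condition on $(\mathcal Y_m,\Theta)$, at a cost of $H(\Theta)\le\log3$, and use $q_\Theta$. This gives
\[
I(A;\mathcal Y_{m'})\le mI_0+\log3+(m'-m)(1-\nu\pi_0)I_0 .
\]
Comparing with \eqref{infolow} and using $m'-m\ge\nu m'/2$, we get
\[
\pi_0\le4\nu+\frac{2\log3}{\nu^2(1-\nu)k}\le5\nu=\delta .
\]
Hence for some value of $A$, with probability at least $1-\delta$,
\[
\I(\err(\hat x))>(1-\nu)I_0\ge\frac{(1-\nu)^2}{1+2\nu}\cdot\frac km\ge(1-\delta)\frac km .\qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{exact}}\label{app:exact}
\begin{proof}
By \eqref{order}, $d\log\I/d\log r\ge1/C$. So, uniformly in $\sigma$ and $p$,
\begin{equation}\label{invert}
r/r'\le\big(\I(r)/\I(r')\big)^C\qquad(0<r'\le r\le1).
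\end{equation}
For each fixed $\delta$, Theorem \ref{lower} and \eqref{invert} show that the minimax risk at $\Sigma=\mathbf I_n$ is eventually at least $(1-\delta)^{C+1}r^*$.

The upper bound is trivial if $r^*=1$. Otherwise $\I(r^*)=k/m$, and $r^*\ge k/(Cm)$. Apply Theorem \ref{upper} with $r_s=0$ and $t=1+2\log m$. We have $\log\binom ns\le k+s$ and $s+\log m=o(k)$. So eventually $\I(\err(\hat x))\le(1+2\delta)\I(r^*)$, except with probability $m^{-2}=o(r^*)$. By \eqref{invert}, $\E\,\err(\hat x)\le((1+2\delta)^C+o(1))r^*$ uniformly in $\Sigma$ and $x^*$. Letting $\delta\to0$ slowly finishes the proof.
\end{proof}

\end{document}
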